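# A Determinant Criterion for Realizing Smooth Structural Causal Models as Stable Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural causal models (SCMs) with cycles are commonly read as descriptions of a dynamical system at equilibrium. We determine when this reading is consistent, for SCMs with smooth, possibly nonlinear mechanisms, no self-cycles, and variables in Euclidean spaces of any dimension. We ask for explicit, locally Lipschitz differential equations that, under every constant perfect intervention, have a globally attracting rest point that is exponentially stable on bounded sets. We prove that (i) such dynamics exist if and only if every subset of the structural equations is uniquely solvable with a positive Jacobian determinant; (ii) order $66n^4$ suffices, where $n$ is the total dimension of the variables; (iii) the dynamics can be confined to the causal graph if exogenous values, intervention values and initial conditions obey a prescribed bound, and no bound is needed for linear SCMs; (iv) nonzero determinants suffice if each variable may carry latent coordinates. The construction lets the variables exchange information through small, self-generated oscillations that vanish at equilibrium.

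## 1 Introduction

Feedback occurs in markets, cells and machines, and a causal model of such a system has cycles. The usual justification for a cyclic SCM is that its equations describe the state in which some process comes to rest. This justification is demanding. A single process has to settle at the predicted state under each intervention, although different interventions cut different feedback loops.

Bongers, Blom and Mooij [2] made this reading precise with structural dynamical causal models (SDCMs), and showed that equilibration commutes with intervention. They also posed the inverse problem: given an SCM, find an SDCM that equilibrates to it and whose solutions all converge, also after interventions. They solved it for linear SCMs with scalar variables under a condition on principal minors, and suggested that an extension to nonlinear and higher-order systems should exist [2, Section 4.6]. In this paper we give a necessary and sufficient condition for smooth SCMs without self-cycles, when convergence is required to be exponential and to a unique limit.

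**Related work.** The requirement that an equilibrium model be stable when some of its variables are held fixed goes back to Fisher [5]. Mooij, Janzing and Schölkopf [12] assume such stability in order to derive an SCM from an ODE. Simple SCMs [3], which are uniquely solvable under all interventions, are the static counterpart of this assumption.

The linear result of [2] rests on the diagonal stabilization theorems of Fisher and Fuller [6] and of Locatelli and Schiavoni [10], which assign a separate time scale to each scalar variable. For vector-valued variables, the closest work concerns linear decentralized integral control that tolerates disconnected loops. Gündeş and Kabuli [7] give design methods, and Casasanta and Simpson-Porco [4] give a sufficient condition in terms of robust block D-stability. In game theory, Toonsi and Shamma [13] use higher-order dynamics to stabilize an equilibrium locally, and exhibit obstructions to stabilizing two games at once. We know of no published necessary and sufficient condition for the class of SCMs treated here.

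Several of our tools are borrowed. Signaling through the controlled system appears in Kobayashi, Hanafusa and Yoshikawa [8], and Anderson and Moore [1] use periodic gains to stabilize strongly connected linear systems. Separating messages by frequency is standard, as is reading time from the crossings of a local section of a flow. The necessity proof uses the classical index argument for stable rest points [9].

**Contributions.** For a set $O$ of variables, consider the equations $x_O=f_O(x,e)$ with all other variables fixed. Theorem 4.4 states that a smooth SCM without self-cycles has a stable realization exactly when each of these systems has a unique solution at which
$$\det\big(\mathbb I-\partial f_O/\partial x_O\big)>0 .$$
No contraction or monotonicity is assumed. Once the solutions are known to be unique and nondegenerate, all signs can be read from one Jacobian matrix. The bound on the order of the realization depends only on the dimension.

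Theorem 4.3 shows that the causal graph creates no further obstruction on any prescribed bounded range. The difficulty is that a variable sees only its parents, and does not know which distant variables have been intervened on. There is also no external clock, and every signal must die out at equilibrium. We overcome this by deriving oscillations from the motion of the variables themselves.

Finally, Corollary 4.7 removes the sign condition at the price of latent coordinates inside each variable.

**Outline.** Section 2 fixes the terminology. Section 3 develops the signaling scheme. Section 4 contains the realization theorems, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Preliminaries

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Derivatives of Lipschitz functions are understood almost everywhere.

### 2.1 Structural causal models

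An SCM $\mathcal M$ has endogenous variables $x_i\in\mathbb R^{d_i}$, $i\in\mathcal I=\{1,\dots,d\}$, exogenous variables $e\in\mathbb R^{d_0}$, and structural equations $x_i=f_i(x,e)$. We put $n=d_0+d_1+\dots+d_d$ and call $\mathcal M$ *smooth* if $f$ is $C^\infty$.

The graph has an edge $j\to i$ if $f_i$ depends on $x_j$. An edge $i\to i$ is a *self-cycle*. A set of nodes is *strongly connected* if its induced subgraph is; this includes singletons. The *view* $\vartheta_i$ of node $i$ consists of $x_i$ and all variables on which $f_i$ depends.

For nonempty $O\subseteq\mathcal I$, write the union of the views as $\vartheta_O=(x_O,p)$. Define
$$r(x,e)=f(x,e)-x,\qquad J_O=\mathbb I-\partial f_O/\partial x_O .$$

**Definition 2.1 (Regular and positive sets).** The set $O$ is *regular* if for every $p$ the equation $r_O=0$ has exactly one solution $x_O^*(p)$, and $\det J_O\ne0$ at that solution. It is *positive* if this determinant is always positive.

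For regular $O$, the implicit function theorem shows that $x_O^*$ is smooth, so the sign of the determinant does not depend on $p$. If the strongly connected components of $O$ are positive, then so is $O$, because its equations are block triangular. If all sets are regular, then $\mathcal M$ is simple.

### 2.2 Realizations

**Definition 2.2 (Realization).** A *realization* of $\mathcal M$ is a system
$$X_i^{(N_i)}=g_i(\bar X,e),\qquad \bar X_i=(X_i,X_i',\dots,X_i^{(N_i-1)}),\qquad N_i\ge1,$$
with $g$ locally Lipschitz, such that $g_i(\iota x,e)=0$ if and only if $r_i(x,e)=0$. Here $\iota x$ is the state with value $x$ and all derivatives zero. The *order* is $\max_iN_i$. The realization is

- *exact* if $g(\iota x,e)=a(x,e)\,r(x,e)$ for a smooth scalar function $a>0$;
- *local* if $g_i$ depends only on the variables in $\vartheta_i$ and their derivatives.

An exact realization is the SDCM with dynamic structural equations $X_i=X_i+(g_i-X_i^{(N_i)})/a(X,E)$. Its equilibration in the sense of [2] is $\mathcal M$ itself. In our local realizations $a$ is constant, so the SDCM adds no edges between variables.

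A constant perfect intervention replaces the equations outside a set $O$ by $X_{\setminus O}=\xi$. The case $O=\mathcal I$ is the system without intervention.

**Definition 2.3 (Stability).** A realization is *$R$-stable on $O$* if there are $C,\mu>0$ with the following property. For all $|e|,|\xi|\le R$ there is a point $x^\circ_O$ such that every solution of the intervened system with $|\bar X_O(0)|\le R$ exists for all $t\geq 0$ and satisfies
$$|\bar X_O(t)-\iota x_O^\circ|\le C\mathrm e^{-\mu t}\,|\bar X_O(0)-\iota x_O^\circ| .$$
It is *$R$-stable* if this holds for every nonempty $O$, and *globally stable* if it is $R$-stable for every $R$.

The limit is a rest point, so $x_O^\circ$ solves the intervened SCM. These statements apply path by path when $e$, $\xi$ and the initial condition are random. In particular, all solutions of a globally stable realization equilibrate under every stochastic perfect intervention that is constant in time.

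## 3 Signaling along a graph

In this section, we construct dynamics in which each node receives information from its whole strongly connected component in the intervened graph. The scheme runs on a directed graph $\mathcal G$ on $\mathcal I$, which will be either the graph of $\mathcal M$ or the complete graph.

### 3.1 Filter coordinates

Fix distinct frequencies $\omega_1,\dots,\omega_L>0$ and $\beta\ge1$. Give node $i$ the states $x_i,v_i\in\mathbb R^{d_i}$ and $c_{i\kappa}\in\mathbb C^{d_i}$, driven by one input $u_i\in\mathbb R^{d_i}$:
$$x_i'=u_i,\qquad v_i'=u_i-v_i,\qquad c_{i\kappa}'=(\mathrm i\omega_\kappa-\beta)c_{i\kappa}+2\beta u_i .\tag{1}$$
These states are coordinates for the derivatives of a single process.

**Lemma 3.1.** Let $N=2L+2$ and $D=d/dt$. There is a linear isomorphism $(X_i,\dots,X_i^{(N-1)})\mapsto(x_i,v_i,c_i)$ that sends $(X_i,0,\dots,0)$ to $(X_i,0,0)$ and under which (1) is equivalent to $DP(D)X_i=u_i$. Here $P$ is a real polynomial of degree $N-1$ with positive leading coefficient.

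Thus a locally Lipschitz feedback $u$ that equals $a(x,e)r(x,e)$ at $v=c=0$ defines an exact realization of order $N$. An intervened node $j$ has $x_j=\xi_j$ and $u_j=v_j=c_j=0$.

### 3.2 Carriers

By (1), $(x_i-v_i)'=v_i$. A moving coordinate can therefore serve as a clock. Fix a smooth $\chi:\mathbb R\to[0,1]$ with support in $(-1,1)$ and $\chi=1$ on $[-\frac12,\frac12]$. For $\Omega\ge1$ put $\delta_k=2^k\Omega^{-1/2}$. For $\pi\in\{0,1\}^2$ and real $w,v$, define
$$\mathrm{car}^\omega_\pi(w,v)=\sum_{\substack{(k,l)\in\mathbb Z^2\\(k,l)\equiv\pi\bmod 2}}|v|\,\chi(\log_2|v|-k)\,\chi(w/\delta_k-l)\,\exp\Big(\mathrm i\omega\,\frac{w-l\delta_k}{v}\Big),$$
with value $0$ at $v=0$.

**Lemma 3.2.** These functions are Lipschitz, their moduli do not depend on $\omega$, and $\max_\pi|\mathrm{car}_\pi^\omega(w,v)|=|v|$. Along any $C^1$ path with $w'=v$, the signal $q=\mathrm{car}^\omega_\pi(w,v)$ satisfies
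$$|q'-\mathrm i\omega q|\le C\sqrt\Omega\,(|v|+|v'|),$$
where $C$ depends only on $\chi$ and $\omega/\Omega$.

### 3.3 Relays and messages

A *source* $a$ consists of a node $j(a)$, one of its coordinates, and a parity $\pi$.

An *item* $m$ consists of a node $j(m)$ and a function $\psi_m(\alpha,\vartheta_{j(m)})\in[0,\alpha]$ that is nondecreasing in $\alpha\ge0$. Every node $j$ has a *presence item* $m_j$ with $\psi_{m_j}=\alpha$. We will use at most $4n^2$ items.

A *channel* is a triple $\kappa=(a,m,k)$ with *level* $0\le k\le2d-1$. Number the pairs $(a,m)$ by the odd integers $o_{am}=1,3,5,\dots$, and set
$$\omega_{(a,m,k)}=2^ko_{am}\Omega,\qquad\beta=\Omega^{3/4}.$$
The frequencies are distinct positive multiples of $\Omega$. There are $L\le4n\cdot4n^2\cdot2n$ channels, so $N\le66n^4$.

Fix $\gamma\in(0,1]$ and $Q\in(0,\infty]$. Let $\Pi$ be the projection of $\mathbb C$ onto the disc of radius $Q$. For a tuple of complex numbers put $\mathrm{sq}(y)=\sum_jy_j^2/\sum_j|y_j|$, with $\mathrm{sq}(0)=0$. Node $i$ computes a *tone* $q_{i\kappa}$ for each channel $\kappa=(a,m,k)$ as follows.

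- Let $k=0$. If $i=j(a)$, the tone is $\Pi\,\mathrm{car}_\pi^{\omega_\kappa}$, evaluated at the coordinate of $(x_i-v_i,v_i)$ specified by $a$. Otherwise it is $0$.
- Let $k\ge1$. The node forms $y=\Pi\,\mathrm{sq}\big((c^1_{j,(a,m,k-1)}/\gamma)_j\big)$, where $j$ runs over $i$ and its parents in $\mathcal G$, and the superscript selects the first coordinate. For $k\ne d$, the tone is $y$. For $k=d$, it is $\psi_m(|y|,\vartheta_i)\,y/|y|$ if $i=j(m)$ and $y\neq0$, and $0$ otherwise.

In words, a tone spreads from its source and doubles its frequency at each step. Node $j(m)$ writes an item into its amplitude, and it spreads again.

Put $b_{iam}=|q_{i,(a,m,2d-1)}|$. For each strongly connected $S\ni i$, define a gate and a *message* by
$$G_{iaS}=\Big(\min_{j\in S}b_{iam_j}-\max_{j\notin S}b_{iam_j}\Big)^+,\qquad\Psi_{iS}=\Big(\max_a\min\{G_{iaS},b_{iam}\}\Big)_{m:\,j(m)\in S},$$
where $\max\emptyset=0$. Given laws $\Phi_i$, the feedback is
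$$u_i=\Phi_i\big(x,e,(\Psi_{iS})_S\big)+\gamma\sum_\kappa\operatorname{Re}q_{i\kappa}\cdot(1,\dots,1).\tag{2}$$

Consider a solution in which the nodes outside $O$ are intervened on. For $i\in O$, the *intended message* is
$$\Psi^*_{iS}=\big(\psi_m(|v_S|,\vartheta_{j(m)})\big)_{m:\,j(m)\in S}$$
if $S$ is the strongly connected component of $i$ in $O$, and $\Psi_{iS}^*=0$ otherwise. The *intended input* is $H_i=\Phi_i(x,e,(\Psi^*_{iS})_S)$. We measure errors against $\rho_0=\max\{|u|,|v|,|c|\}$ and
$$\rho(t)=\rho_0(t)+\frac\beta2\int_0^t\mathrm e^{-\beta(t-t')/2}\rho_0(t')\,dt'+\beta\mathrm e^{-\beta t/2}\rho_0(0).$$

**Lemma 3.3 (Transmission).** Let $C_1>0$, $0<\varepsilon\le1/22$ and $\gamma\le\varepsilon/(2L)$. The following holds for all $\Omega$ sufficiently large in terms of $n,C_1,\varepsilon,\gamma$.

Suppose that on $[0,T]$ a solution has $|v|\le Q$ and keeps $x$ in a set on which the laws $\Phi_i$ are $C_1$-Lipschitz in $(x,\Psi)$ and the maps $\psi_m(|y|,\vartheta_{j(m)})y/|y|$ are $C_1$-Lipschitz in $(x,y)$ for $|y|\le Q$. Then
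$$|u_O-H_O|\le\varepsilon\rho\quad\text{on }[0,T],\tag{3}$$
and for $0\le\mu\le1/8$,
$$\int_0^T\mathrm e^{\mu t}\rho\,dt\le22\Big(\rho_0(0)+\int_0^T\mathrm e^{\mu t}|H_O|\,dt\Big).\tag{4}$$

The error in (3) is relative to the size of the motion. The scheme therefore remains accurate arbitrarily close to equilibrium.

## 4 Stable realizations

In this section, we choose the laws $\Phi_i$ and state the main results.

### 4.1 Deforming the residual

For a regular set $S$, write $z_S=x_S-x_S^*(p)=\ell\zeta$, with $\ell\ge0$ and $\|\zeta\|=1$. Then $r_S=\ell\,h_0(\ell,\zeta,p)$, where
$$h_0(\ell,\zeta,p)=-\int_0^1J_S\big(x^*_S(p)+t\ell\zeta,\,p\big)\,\zeta\,dt$$
is smooth and nowhere zero, also at $\ell=0$.

At rest, an exact realization must push in the direction of $r_S$. Once the system moves, we want it to push in the direction $-\zeta$. Positivity allows us to pass from one to the other.

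**Lemma 4.1.** If $S$ is positive, there is a locally Lipschitz, nowhere zero map $h(s,\ell,\zeta,p)$, $s\in[0,1]$, with $h(0,\cdot)=h_0$ and $h(1,\cdot)=-\zeta$.

If $S$ is regular and $\|f(x,e)\|\le F$ whenever $|e|\le R$, where $F\geq 1$, then such a map exists for $|e|\le R$ and can be chosen with $\ell\|h-h_0\|\le4F$.

We let the speed of the system determine $s$. Put $\eta=1/\log(1/\varepsilon)$, so that $\varepsilon\le\sqrt\varepsilon\le\eta$. Let $\sigma_\varepsilon(t)$ equal $0$ for $t\le\varepsilon^2$, equal $1$ for $t\ge\varepsilon$, and be affine in $\log t$ in between. Then $0\le t\sigma_\varepsilon'(t)\le\eta$. The next lemma shows that little distance is covered at low speed.

**Lemma 4.2.** Consider a solution satisfying (3), a set $S\subseteq O$, and $\nu=|v_S|$. Let $A\ge0$ be a locally Lipschitz function of time with $|A'|\le C_2\rho$. Suppose that $H_S=0$ where $A=0$. Where $A>0$, suppose that $H_S=\|H_S\|\hat h$ for a locally Lipschitz unit vector $\hat h$ such that
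$$\nu\,(1+\|\hat h'\|)\le C_2\eta\rho\qquad\text{where }\nu\le\sqrt\varepsilon A .$$
Then there is a locally Lipschitz function $\varphi$ with
$$|\varphi|\le C\eta A,\qquad\|H_S\|\,\mathbf 1_{\{\nu\le\varepsilon A\}}\le\varphi'+C\eta\rho,$$
where $C$ depends only on $n$ and $C_2$.

### 4.2 Realizations on the causal graph

The first theorem allows self-cycles, and allows some interventions to have no solution.

**Theorem 4.3 (Local realization).** Let $\mathcal M$ be a smooth SCM, and let $\mathcal O$ be the family of nonempty sets whose strongly connected components are all positive. For every $R>0$, there is an exact local realization of order at most $66n^4$ that is $R$-stable on every $O\in\mathcal O$. Moreover:

1. If $f$ is bounded on $\{|e|\le R\}$, the realization can be chosen so that, for $O\in\mathcal O$ and $|e|,|\xi|\le R$, the solutions converge from all initial conditions.
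2. If $f$ is linear, one realization serves all $R$.

### 4.3 The characterization

**Theorem 4.4 (Determinant criterion).** For a smooth SCM $\mathcal M$ without self-cycles, the following are equivalent.

- (a) Every nonempty $O\subseteq\mathcal I$ is positive.
- (b) For every $R$, there is an $R$-stable realization of some order.
- (c) For every $R$, there is an $R$-stable exact local realization of order at most $66n^4$.
- (d) There is a globally stable exact realization of order at most $66n^4$.

For linear SCMs with scalar variables and no self-cycles, (a) is the condition used in [2]. With vector-valued variables, differentiable first-order dynamics no longer suffice.

**Example 4.5 (Strong positive feedback).** Let $x_1=2x_2+e_1$ and $x_2=x_1+e_2$ in $\mathbb R^k$. Then $\det J_{\{1,2\}}=(-1)^k$. For odd $k$, no globally stable realization of any order exists. For even $k$, Theorem 4.3 gives one that is also local.

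No $C^1$ first-order realization is globally stable, for any $k$. Its linearization would have the form $X_i'=K_ir_i$. Stability on the singletons forces $\operatorname{tr}K_i^{-1}>0$. With $K=\operatorname{diag}(K_1,K_2)$ and $J=J_{\{1,2\}}$, stability on $\{1,2\}$ forces $\operatorname{tr}(KJ)^{-1}>0$. But both diagonal blocks of $J^{-1}$ equal $-\mathbb I$, so this trace is $-\operatorname{tr}K_1^{-1}-\operatorname{tr}K_2^{-1}<0$.

### 4.4 Removing the sign condition

In the next two statements, $\mathcal M$ is a smooth SCM without self-cycles in which every nonempty set is regular.

**Corollary 4.6 (Bounded mechanisms).** If $f$ is bounded on $\{|e|\le R\}$ for some $R>0$, then (a)–(d) hold.

**Corollary 4.7 (Latent coordinates).** Each variable $x_i$ can be extended by a coordinate $y_i\in\mathbb R^{d_i}$, without changing the graph or the equations for $x$, so that the extended SCM satisfies (a)–(d), with $2n$ in place of $n$.

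An intervention on an extended variable holds both $x_i$ and $y_i$ constant. The $x$-coordinates then converge to the solution of the intervened $\mathcal M$.

## 5 Discussion

For smooth SCMs without self-cycles, assuming that a globally stable process underlies the model amounts to unique solvability and one determinant inequality for each intervention target. On bounded ranges, requiring that process to respect the causal graph adds nothing. A method that discards a positive SCM as unstable is therefore using a further assumption about the dynamics, such as first order or specified adjustment speeds.

These are existence results. Our dynamics are Lipschitz but in general not differentiable, and they use high derivatives of the parents. The design of each equation uses knowledge of the whole SCM, even when the equation is local. We do not suggest that natural systems equilibrate in this way.

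For general nonlinear SCMs, we obtain locality in (c) and global stability in (d) by different realizations. We have not determined whether one realization can always have both properties. We also leave open the smallest sufficient order, and the treatment of degenerate solutions, multiple equilibria and time-dependent interventions.

## Appendix A: Proofs

### Proof of Lemma 3.1

Put $\lambda_\kappa=\mathrm i\omega_\kappa-\beta$ and $P(s)=(1+s)\prod_\kappa(1-s/\lambda_\kappa)(1-s/\bar\lambda_\kappa)$. Define $x_i$, $v_i$ and $c_{i\kappa}$ by applying to $X_i$ the polynomials
$$P(s),\qquad\frac{sP(s)}{s+1},\qquad\frac{2\beta sP(s)}{s-\lambda_\kappa}$$
at $s=D$. Together with their conjugates, they are nonzero multiples of the Lagrange basis for the $N$ distinct roots of $sP(s)$. Hence the map is an isomorphism. Each equation in (1) becomes $DP(D)X_i=u_i$. The constant terms of the polynomials are $1,0,0$. ∎

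### Proof of Lemma 3.2

Terms of equal parity have disjoint supports. For every $(w,v)$ with $v\ne0$, some term has both cutoffs equal to $1$. This proves the claims about moduli.

On the support of a term, $|w-l\delta_k|\le2|v|\Omega^{-1/2}$ and $|v|/\delta_k\le2\sqrt\Omega$. Differentiation gives
$$|\partial_vq|\le C\sqrt\Omega,\qquad|v\,\partial_wq-\mathrm i\omega q|\le C\sqrt\Omega\,|v| .$$
The gradient is thus bounded off $\{v=0\}$. Since $|q|\le|v|$, the function is Lipschitz. The chain rule gives the stated bound where $v\ne0$, and $q=q'=0$ almost everywhere on $\{v=0\}$. ∎

### Proof of Lemma 3.3

Constants may depend on $n,C_1,\gamma$, but not on $\Omega$.

*Step 1: ideal tones.* Define $q^*_{i\kappa}$ by the recursion for $q_{i\kappa}$, with $c^1_{j\kappa}/\gamma$ replaced by $q^*_{j\kappa}$. Set $q_{j\kappa}=q^*_{j\kappa}=0$ for $j\notin O$. Let $\alpha_a$ be the modulus of the carrier of source $a$. Since $\alpha_a\le|v|\le Q$, the projection $\Pi$ has no effect on ideal tones.

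The map $\mathrm{sq}$ sends any nonzero tuple with entries in $\{0,q\}$ to $q^2/|q|$. By induction, all nonzero ideal tones in one channel coincide. At each level other than $d$, they advance by one edge with unchanged modulus. Write $j\rightsquigarrow i$ if there is a directed path within $O$, possibly of length zero. Shortest paths have at most $d-1$ edges, so the final ideal amplitudes are
$$b^*_{iam}=\psi_m(\alpha_a,\vartheta_{j(m)})\,\mathbf 1_{\{j(a)\rightsquigarrow j(m)\rightsquigarrow i\}} .$$

Let $T_a=\{j:j(a)\rightsquigarrow j\rightsquigarrow i\}$. The ideal gate equals $\alpha_a$ if $T_a=S$, and $0$ otherwise. A nonempty $T_a$ contains $j(a)$ and $i$. It is strongly connected exactly when $j(a)$ lies in the component of $i$, and it then equals that component. Finally, $\psi_m\le\alpha$ is nondecreasing in $\alpha$, and $\max_{j(a)\in S}\alpha_a=|v_S|$. Hence the messages computed from $q^*$ are the intended messages $\Psi^*$.

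*Step 2: bandwidth.* Write $D_\omega y=y'-\mathrm i\omega y$, so that $|D_\omega y|=|(\mathrm e^{-\mathrm i\omega t}y)'|$. The map $\mathrm{sq}$ is Lipschitz, because it is homogeneous of degree one and locally Lipschitz off $0$. Each relay map is therefore Lipschitz in its complex inputs and in $x$. Multiplying all its complex inputs by $\mathrm e^{\mathrm i\theta}$ multiplies its output by $\mathrm e^{2\mathrm i\theta}$. Consequently
$$|D_{2\omega}(\text{output})|\le C\big(\max|D_\omega(\text{input})|+|u|\big).$$
For ideal tones, start from Lemma 3.2 and use induction. For actual tones of positive level, use $D_{\omega_\kappa}c_{j\kappa}=\beta(2u_j-c_{j\kappa})$. We obtain
$$|q^*_{i\kappa}|\le\rho_0,\quad|D_{\omega_\kappa}q^*_{i\kappa}|\le C\sqrt\Omega\,\rho_0,\qquad|q_{i\kappa}|\le C\rho_0,\quad|D_{\omega_\kappa}q_{i\kappa}|\le C\beta\rho_0 .$$
Messages are Lipschitz functions of the moduli of tones. Thus, along the solution, the first term of (2) satisfies $|\Phi_i'|\le C\beta\rho_0$. By (2), it also satisfies $|\Phi_i|\le C\rho_0$.

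*Step 3: filtering.* Let $\mathcal F_\omega y(t)=\beta\int_0^t\mathrm e^{(\mathrm i\omega-\beta)(t-t')}y(t')\,dt'$. The kernels $k_\beta(t)=\beta\mathrm e^{-\beta t}$ satisfy $k_\beta+k_\beta*k_{\beta/2}=2k_{\beta/2}$. It follows that $k_\beta*\rho\le2\rho$, and hence
$$|y|\le\rho\quad\Longrightarrow\quad|\mathcal F_\omega y|\le2\rho .\tag{5}$$
Integration by parts gives
$$\big(\beta+\mathrm i(\omega'-\omega)\big)\mathcal F_\omega y=\beta y-\beta\mathrm e^{(\mathrm i\omega-\beta)t}y(0)-\mathcal F_\omega D_{\omega'}y .\tag{6}$$

Take $\omega=\omega_\kappa$ and $j\in O$. Apart from $\frac\gamma2q_{j\kappa}$, the summands of
$$u_j^1=\Phi^1_j+\frac\gamma2\sum_{\kappa'}(q_{j\kappa'}+\bar q_{j\kappa'})$$
have frequencies $\omega'\in\{0,\pm\omega_{\kappa'}\}$ at distance at least $\Omega$ from $\omega$. By Step 2, (5) and (6), each contributes at most $C\beta\rho/\Omega$ to $\mathcal F_\omega u_j^1$. With $\omega'=\omega$, the same formulas give $|\mathcal F_\omega q^*_{j\kappa}-q^*_{j\kappa}|\le C\sqrt\Omega\,\rho/\beta$. Both bounds equal $C\Omega^{-1/4}\rho$.

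Since $c_{j\kappa}^1=\mathrm e^{(\mathrm i\omega-\beta)t}c^1_{j\kappa}(0)+2\mathcal F_\omega u^1_j$, we conclude that
$$|c^1_{j\kappa}/\gamma-q^*_{j\kappa}|\le|\mathcal F_\omega(q_{j\kappa}-q^*_{j\kappa})|+C\Omega^{-1/4}\rho .$$
For $j\notin O$, the left side is zero. At level zero, $q=q^*$. Induction on the level, using (5), now yields $|q-q^*|\le C\Omega^{-1/4}\rho$. By (2) and Step 1,
$$|u_O-H_O|\le(\gamma L+C\Omega^{-1/4})\rho,$$
which proves (3) for large $\Omega$.

*Step 4: the integral bound.* Write $[y]=\int_0^T\mathrm e^{\mu t}|y|\,dt$. Since $\beta\ge1$ and $\mu\le1/8$, equation (1) and the definition of $\rho$ give
$$[v]\le\tfrac87\big(\rho_0(0)+[u]\big),\qquad[c]\le\tfrac87\big(\rho_0(0)+2[u]\big),\qquad[\rho]\le\tfrac73[\rho_0]+\tfrac83\rho_0(0).$$
Hence $[\rho]\le11[u]+8\rho_0(0)$. Insert $[u]\le[H_O]+\varepsilon[\rho]$ to obtain (4). ∎

### Proof of Lemma 4.1

For $s\le\frac12$, put $h=h_0((1-2s)\ell,\zeta,(1-2s)p)$. This ends at $-J\zeta$ for a fixed matrix $J$ with positive determinant. For $s\ge\frac12$, move $J$ to $\mathbb I$ along a smooth path of invertible matrices.

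In the bounded case, $\ell\|h_0+\zeta\|=\|f_S-x_S^*\|\le2F$. For $s\le\frac12$, put $h=h_0(\ell+8sF,\zeta,p)$. This ends within distance $\frac12$ of $-\zeta$, so the straight segment from there to $-\zeta$ avoids zero. Use that segment for $s\ge\frac12$. Throughout, $\ell\|h+\zeta\|\le2F$, which gives the claim. ∎

### Proof of Lemma 4.2

Where $A>0$, set $\tau=1-\sigma_{\sqrt\varepsilon}(\nu/A)$ and $\varphi=\tau\langle v_S,\hat h\rangle$. Set $\varphi=0$ elsewhere. We have $\tau=1$ for $\nu\le\varepsilon A$ and $\tau=0$ for $\nu\ge\sqrt\varepsilon A$. This gives the bound on $|\varphi|$.

Where $A>0$ and $\nu\le\sqrt\varepsilon A$,
$$\varphi'=\tau\|H_S\|+\tau\langle u_S-H_S-v_S,\hat h\rangle+\tau\langle v_S,\hat h'\rangle+\tau'\langle v_S,\hat h\rangle .$$
The second and third terms are $O(\eta\rho)$ by hypothesis. So is the last, since $\nu|\tau'|\le2\eta(|\nu'|+|A'|)$.

By (3), $\|H_S\|\le C\rho$. Thus $\varphi$ is continuous, has $|\varphi'|\le C\rho$ on $\{A>0\}$, and vanishes elsewhere. It is therefore locally Lipschitz, with $\varphi'=0$ almost everywhere on $\{A=0\}$. The inequality follows. ∎

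### Proof of Theorem 4.3

Let $\mathcal G$ be the graph of $\mathcal M$, and let $\mathcal S$ be the family of positive strongly connected sets, which we may assume nonempty. For $S\in\mathcal S$, take $h$ from Lemma 4.1 and put
$$K_S(s,z,p)=\ell\,\big(h(s,\ell,\zeta,p)-h_0(\ell,\zeta,p)\big).$$
On bounded sets, $K_S$ is Lipschitz in $z$, and Lipschitz in $(s,p)$ with constant $O(\|z\|)$. It vanishes if $s=0$ or $z=0$.

*Step 1: ranges.* Fix $R'\ge R+1$ and define
$$R_0=\sqrt n\,R',\qquad R_k=1+\max\Big\{R_{k-1},\ \max_{S\in\mathcal S,\ |p|\le R_{k-1}}\|x_S^*(p)\|\Big\}.$$
Let $B=R_d+1$ and $\mathcal B=\{|x|\le B,\ |e|\le R\}$. Let $K_{\max}$ be the maximum of all $|K_S|$ over $[0,1]\times\mathcal B$, and put
$$Q=R'+\max_{\mathcal B}|r|+K_{\max}+1 .$$
We choose $\varepsilon$, $\gamma$ and $\Omega$ afterwards, in that order. Constants denoted by $C$ are independent of these three parameters.

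*Step 2: the laws.* Besides its presence item, give node $j$ the items
$$\alpha\cdot\operatorname{clip}_{[0,1]}\Big(\frac12+\frac{\vartheta_j^l}{2B}\Big),\qquad\min\{\alpha,\varepsilon^2(r_j^l)^+\},\qquad\min\{\alpha,\varepsilon^2(r_j^l)^-\},$$
where $l$ runs over the coordinates of $\vartheta_j$ and of $r_j$, respectively. There are at most $d+dn+2n\le4n^2$ items. The associated maps of $y$ multiply it by a Lipschitz factor or project it onto a disc of locally Lipschitz radius. They are thus Lipschitz for $|y|\le Q$ and $(x,e)\in\mathcal B$.

We claim that there is a globally Lipschitz map $\Gamma_S$, with $\Gamma_S(0)=0$, such that for $\nu\ge0$ and $(x,e)\in\mathcal B$,
$$\Gamma_S\big((\psi_m(\nu,\vartheta_{j(m)}))_{m:\,j(m)\in S}\big)=K_S\big(\sigma_\varepsilon(\nu/|r_S|),z_S,p\big).\tag{7}$$
The right side is read as $0$ if $r_S=0$.

To see this, let $J=J_S(x^*_S(p),p)$ and
$$Z(\vartheta_S)=-J^{-1}+J^{-1}\big(h_0(\ell,\zeta,p)-h_0(0,\zeta,p)\big)\frac{h_0(\ell,\zeta,p)^{\mathsf T}}{\|h_0(\ell,\zeta,p)\|^2}.$$
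Then $Z(\vartheta_S)r_S=z_S$. The second term is $\ell$ times a smooth function of $(\ell,\zeta,p)$, so $Z$ is locally Lipschitz in $\vartheta_S$.

The argument of $\Gamma_S$ in (7) linearly determines the triple $(\nu,\nu\vartheta_S,\tilde r)$, where $\tilde r$ is $r_S$ clipped coordinatewise to $[-\nu/\varepsilon^2,\nu/\varepsilon^2]$. For $\nu>0$, the right side of (7) equals
$$K_S\big(\sigma_\varepsilon(\nu/|\tilde r|),Z(\vartheta_S)\tilde r,p\big).\tag{8}$$
Indeed, either $\tilde r=r_S$, or $|r_S|>|\tilde r|=\nu/\varepsilon^2$ and both expressions vanish.

Regard (8) as a function of $(\nu,\nu\vartheta_S,\tilde r)$ on the convex set where $\vartheta_S$ comes from $\mathcal B$ and $|\tilde r|\le\min\{\nu/\varepsilon^2,\max_{\mathcal B}|r|\}$. In these variables, the gradients of $\vartheta_S$ and $\sigma_\varepsilon(\nu/|\tilde r|)$ are $O(1/\nu+1/|\tilde r|)$. In the gradient of (8), they are multiplied by $O(|\tilde r|)$. So (8) has bounded gradient, with a bound depending on $\varepsilon$. It is $O(|\tilde r|)$, and hence extends continuously by zero to $\tilde r=0$, including $\nu=0$. A real Lipschitz function on a subset of Euclidean space has a Lipschitz extension to the whole space [11]. Applying this to each coordinate proves the claim.

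Define
$$\Phi_i=r_i+\operatorname{clip}_{[-K_{\max},K_{\max}]}\sum_{S\in\mathcal S,\ S\ni i}\Gamma_{S,i}(\Psi_{iS}),$$
and take $\gamma\le\min\{\varepsilon/(2L),1/(LQ)\}$. By Lemma 3.1, this gives an exact local realization of order at most $66n^4$. At every state,
$$|u_i-r_i|\le K_{\max}+1 .\tag{9}$$

*Step 3: the motion of a component.* Fix $O\in\mathcal O$, values $|e|,|\xi|\le R$, and an initial state with $|x|,|v|,|c|\le R'$. As long as $(x,e)\in\mathcal B$, equations (1) and (9) give $|u|,|v|\le Q$ and $|c|\le2Q$. Choose $\Omega$ as in Lemma 3.3. By (7), on each component $S$ of $O$ the intended input is
$$H_S=\ell\,h(s,\ell,\zeta,p),\qquad s=\sigma_\varepsilon(\nu/|r_S|),\qquad\nu=|v_S| .$$
On $\mathcal B$, the quantities $\|H_S\|$, $|r_S|$ and $\ell$ are comparable. By (3), they are at most $C\rho$.

Apply Lemma 4.2 with $A=|r_S|$ and $\hat h=h/\|h\|$. To check its hypotheses, note that $|A'|\le C\rho$ and $\|\hat h'\|\le C(|s'|+\rho+\rho/\ell)$. Where $\nu\le\sqrt\varepsilon A$, we also have
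$$\nu\le C\eta\rho,\qquad\nu|s'|\le\eta(|\nu'|+|A'|)\le C\eta\rho,\qquad\nu(1+1/\ell)\le C\eta .$$
Now $H_S=-z_S$ where $\nu\ge\varepsilon A$, and $\|H_S+z_S\|\le C\|H_S\|$ elsewhere. A constant multiple $\varphi_S$ of the function from Lemma 4.2 therefore satisfies
$$\|u_S+z_S\|\le\varphi_S'+C\eta\rho,\qquad|\varphi_S|\le C\eta\|z_S\| .\tag{10}$$

*Step 4: boundedness.* We have $x_S'=-x_S+x_S^*+(u_S+z_S)$. By (10), the function $W=\|x_S\|-\varphi_S$ satisfies
$$W'\le-W+\|x_S^*\|+C\eta(1+\rho).$$
Also, $\rho\le2Q(2+\beta\mathrm e^{-\beta t/2})$, and $\beta\mathrm e^{-\beta t/2}$ has integral $2$. Hence
$$\|x_S(t)\|\le\max\Big\{R_0,\ \sup_{t'\le t}\|x^*_S(p(t'))\|\Big\}+C\eta .$$
List the components $S_1,S_2,\dots$ of $O$ in topological order, and take $\varepsilon$ so small that $C\eta\le1$. Induction gives $\|x_{S_k}\|\le R_k$. Thus $|x|$ never reaches $B$. The solution exists for all time, and the preceding estimates hold throughout.

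*Step 5: convergence.* The argument $p$ of $x^*_{S_k}$ changes only through earlier components, whose inputs satisfy $\|u_{S_l}\|\le C\|z_{S_l}\|+C\varepsilon\rho$. So $V_k=\|z_{S_k}\|-\varphi_{S_k}$ satisfies
$$V_k'\le-\|z_{S_k}\|+C_0\sum_{l<k}\|z_{S_l}\|+C\eta\rho$$
for a constant $C_0>0$ independent of $\varepsilon,\gamma,\Omega$. For small $\varepsilon$, we have $\frac12\|z_{S_k}\|\le V_k\le2\|z_{S_k}\|$. The sum $V=\sum_k(2C_0+1)^{-k}V_k$ then obeys $V'\le-V/4+C\eta\rho$. Therefore
$$\int_0^T\mathrm e^{t/8}V\,dt\le8V(0)+C\eta\int_0^T\mathrm e^{t/8}\rho\,dt .$$
Combine this with $|H_O|\le CV$ and (4). For small $\varepsilon$, the last term can be absorbed, giving
$$\int_0^\infty\mathrm e^{t/8}\rho\,dt\le C\big(\rho_0(0)+V(0)\big).$$

By (1), $x$ converges and $v,c\to0$, with errors bounded by a constant multiple of $\mathrm e^{-t/8}(\rho_0(0)+V(0))$. The limit is a rest point, so it is $(x_O^*,0,0)$. The feedback is locally Lipschitz and vanishes there. Hence $\rho_0(0)+V(0)$ is bounded by a constant multiple of the initial distance to this point. All constants are uniform in $e$ and $\xi$.

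*Step 6: initial derivatives.* Replace $X(t)$ by $X(T_0t)$, with $T_0$ large. An initial state of the rescaled system with $|\bar X|\le R$ has filter coordinates within $O(1/T_0)$ of $(X(0),0,0)$. These coordinates are then bounded by $R'$, so the rescaled realization is $R$-stable on $O$.

*Part 1.* Use the second homotopy of Lemma 4.1. Then $K_{\max}\le4F$, whatever $R'$ is, and we take $R'=R+25F$. By (9), $|x_i'+x_i|\le6F$ for $i\in O$. Every solution therefore exists for all time. The upper limits of $|x_O|$, $|v|$ and $|c|$ are at most $6F$, $12F$ and $24F$. So every solution eventually meets the initial bound of Step 3, and converges.

*Part 2.* For linear $f$, the map $h$ does not depend on $(\ell,p)$, and $Z=-J^{-1}$. Thus (8) is a homogeneous Lipschitz function of $(\nu,\tilde r)$ on the cone $|\tilde r|\le\nu/\varepsilon^2$. Omit the items for $\vartheta_j$ and the clipping in $\Phi_i$, and take $Q=\infty$ and $\gamma=\varepsilon/(2L)$. The feedback is now globally Lipschitz, and $\|\hat h'\|\le C(|s'|+\rho/\ell)$. Hence (10) and Step 5 hold with the same constants for all states and all $e,\xi$. ∎

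### Proof of Theorem 4.4

Theorem 4.3 gives (a)⇒(c), and each of (c) and (d) implies (b).

**(a)⇒(d).** Use the scheme of Section 3 on the complete graph, with presence items only and $Q=\infty$. Constants denoted by $C$ now depend only on $n$. The idea is to slow the intended motion until its Lipschitz constant no longer depends on $f$.

*Step 1: the laws.* For every nonempty $S$, take $h$ from the first part of Lemma 4.1 and put $\hat h=h/\|h\|$. Choose a smooth function $\Lambda(x,e)$ so large that, for all $S$,
$$\Lambda_S:=\Lambda-\log\|h_0\|\ \ge\ \big(1+\sup_s\|\partial_s\hat h\|\big)/\varepsilon .$$
This is possible because the required lower bound is locally bounded. For a smooth function $\lambda(x,e)\in(0,1]$, to be chosen, define
$$A=\lambda\ell,\qquad A_0=A\mathrm e^{-\Lambda_S},\qquad A_*=\min\{A,\max\{A_0,\nu/\varepsilon\}\},\qquad s=1+\frac{\log(A_*/A)}{\Lambda_S}.$$
Let $U_S(\nu,x,e)=A_*\hat h(s,\ell,\zeta,p)$, with value $0$ at $\ell=0$. Then
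$$U_S(0,x,e)=\lambda\mathrm e^{-\Lambda}r_S,\qquad U_S=-A\zeta\quad\text{for }\nu\ge\varepsilon A .$$

From now on, regard $\hat h$ as a function of $(\nu,x,e)$ through $s,\ell,\zeta,p$. The choice of $\Lambda$ gives
$$\nu\|\partial_\nu\hat h\|\le\varepsilon,\qquad\|\partial_\nu U_S\|\le2/\varepsilon .\tag{11}$$
The $x$-gradients of $\log A$, $\log A_0$ and $\hat h$ are bounded by $b(x,e)(1+\|\nabla\lambda\|/\lambda)/\ell$, where $b\ge1$ is locally bounded and independent of $\lambda$, $\nu$ and $S$.

Choose $\lambda>0$ with $b\,(\lambda+\|\nabla\lambda\|)\le1$. To obtain it, add up the members of a locally finite, compactly supported partition of unity with sufficiently small positive coefficients. Then
$$\|\nabla_xA\|\le1,\qquad\|\nabla_xA_*\|\le1,\qquad A\|\nabla_x\hat h\|\le1 .\tag{12}$$
Thus $U_S$ is Lipschitz in $(\nu,x)$, with a constant depending only on $n$ and $\varepsilon$.

Let $\nu_{iS}$ be the entry of $\Psi_{iS}$ for the item $m_i$, and define
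$$\Phi_i=\lambda\mathrm e^{-\Lambda}r_i+\sum_{S\ni i}\big(U_{S,i}(\nu_{iS},x,e)-U_{S,i}(0,x,e)\big).$$
This gives an exact realization whose feedback is globally Lipschitz in the state, uniformly in $e$. One choice of $\gamma$ and $\Omega$ makes Lemma 3.3 apply to all solutions. The intended input is $H_O=U_O(\nu,x,e)$, with $\nu=|v_O|$.

*Step 2: finite length.* Take $S=O$. Where $\nu\le\sqrt\varepsilon A$, we have $\nu\le\sqrt\varepsilon A_*\le C\eta\rho$. There, (11) and (12) also give
$$\nu\|\hat h'\|\le\varepsilon|\nu'|+\sqrt\varepsilon\,\|u\|\le C\eta\rho .$$
Lemma 4.2 thus supplies a function $\varphi$ with $|\varphi|\le C\eta\ell$. The point $x_O^*$ is constant along the solution, so
$$\ell'\le-\|H_O\|+2\|H_O\|\mathbf 1_{\{\nu\le\varepsilon A\}}+C\varepsilon\rho\le-\|H_O\|+2\varphi'+C\eta\rho .$$
For small $\varepsilon$, we have $0\le\ell-2\varphi\le2\ell$. Hence $\int_0^T\|H_O\|\,dt\le2\ell(0)+C\eta\int_0^T\rho\,dt$. With (4) at $\mu=0$, and $\varepsilon$ small in terms of $n$, we obtain
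$$\int_0^\infty\rho\,dt\le C\big(\rho_0(0)+\ell(0)\big).\tag{13}$$

*Step 3: the exponential rate.* Let $\Delta=\max\{\ell,|v|,|c|\}$. Since $\rho_0$ is bounded by a constant multiple of $\Delta$, equations (1) and (13) give a constant $C'$ with $\Delta(t)\le C'\Delta(t')$ for all $t\ge t'$.

Now fix bounds on $|e|$, $|\xi|$ and $\Delta(0)$. The solutions stay in a compact set, on which $\ell$ is bounded by a constant multiple of $A_0\le\|H_O\|\le C\rho$. By (13), $\int_0^\infty\Delta\,dt\le C''\Delta(0)$ for some $C''$. Therefore $T\Delta(T)\le C'C''\Delta(0)$, so $\Delta$ is at least halved after time $2C'C''$. Iterating proves $R$-stability for every $R$.

**(b)⇒(a).** Fix $O$, $\xi$ and $e$.

*Unique solvability.* Solutions of $r_O=0$ correspond to rest points of any realization. For large $R$, the limit in Definition 2.3 provides one such solution, and any two given solutions must both equal that limit. So the solution is unique. Let $x^\circ$ consist of this solution and $\xi$, and fix an $R$-stable realization with $R>|x^\circ|+|e|+1$.

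*Nondegeneracy.* Write the intervened system as $y'=\Xi(y)$, with $y=\bar X_O-\iota x^\circ_O$, and let $Y_t$ be its flow. For some $T$, we have $|Y_T(y)|\le|y|/2$ for all small $y$. Gronwall's inequality then gives
$$|y|/2\le|Y_T(y)-y|\le C|\Xi(y)| .$$
Since there are no self-cycles, $g_i(\iota x,e)$ vanishes once $x_i$ is replaced by $f_i(x,e)$. Hence $|g_i(\iota x,e)|\le C|r_i(x,e)|$ near $x^\circ$. Taking $y=\iota(x_O-x_O^\circ)$ yields $|x_O-x_O^\circ|\le C|r_O|$. Thus $J_O$ is invertible at $x^\circ$.

*The sign.* We use the index (local degree) of an isolated zero. It is invariant under homotopies without zeros on a small sphere, and multiplicative under products and compositions.

On a small sphere, $(y-Y_t(y))/t$ has no zero for $0<t\le T$, because all solutions starting there converge to $0$. It tends to $-\Xi(y)\neq0$ as $t\to0$, and is homotopic to the identity at $t=T$. So $-\Xi$ has index $1$.

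Scale the derivative arguments of $g$ down to zero. This creates no zeros, since the other components of $\Xi$ are those derivatives themselves. The resulting map is the product of $x_O\mapsto-g_O(\iota x,e)$ with an identity, followed in each coordinate by
$$(a_0,\dots,a_{N_i-1})\mapsto(-a_1,\dots,-a_{N_i-1},a_0).$$
This last map has determinant $1$. Hence $x_O\mapsto-g_O(\iota x,e)$ has index $1$ at $x_O^\circ$.

The same argument applies to $\{i\}$, for $i\in O$, with the other variables fixed at $x^\circ$. It shows that
$$G_i(w)=-g_i\big(\iota(x_i^\circ+w,\,x^\circ_{\setminus i}),e\big)$$
has index $1$ at $0$.

Finally, for $s\in[0,1]$, evaluate $-g_i(\iota\,\cdot\,,e)$ at the point $\tilde x$ given by
$$\tilde x_{\setminus i}=x^\circ_{\setminus i}+s(x-x^\circ)_{\setminus i},\qquad\tilde x_i=f_i(\tilde x_{\setminus i},e)-r_i(x,e).$$
The value is zero exactly when $r_i(x,e)=0$. Doing this for all $i\in O$ deforms $-g_O(\iota x,e)$ into $(G_i(-r_i(x,e)))_{i\in O}$ without changing its zeros. The latter map has index $\operatorname{sign}\det J_O$. Therefore $\det J_O>0$. ∎

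### Proof of Corollary 4.6

At $\ell=0$, the second homotopy of Lemma 4.1 joins $\zeta\mapsto-J_S\zeta$ to $\zeta\mapsto-\zeta$ without zeros on the unit sphere. Hence $\det J_S>0$ at the solutions with $|e|\le R$. The sign does not depend on $p$, so every $S$ is positive. ∎

### Proof of Corollary 4.7

Let $x^\circ$ be the solution of $\mathcal M$ at $e=0$, and append the equations $y=\partial_xf(x^\circ,0)\,y$. They add no edges. For every $O$, the extended equations are uniquely solvable, and their determinant is the product of $\det J_O$ at the solution and $\det J_O(x^\circ,0)$. Both factors are evaluated at solutions of $r_O=0$, so they have the same nonzero sign. Theorem 4.4 applies. ∎
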